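\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[text={16cm,24cm},centering]{geometry}

\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\xR}{\mathbb{R}}
\newcommand*{\norm}[2]{\left\|#2\right\|_{#1}}
\newcommand*{\ind}[1]{\mathbf{1}_{#1}}
\newcommand*{\dmu}{\,d\mu}
\newcommand*{\dom}{\mathcal{D}}
\newcommand*{\SPI}{\mathrm{SPI}}
\newcommand*{\PhiStar}{\Phi^{\star}}
\newcommand*{\eps}{\varepsilon}

\newtheorem{thrm}{Theorem}
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{crllr}[thrm]{Corollary}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{lmm}[thrm]{Lemma}

\title{Super Poincaré inequalities with Orlicz norms:\\ the exact class and the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
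\maketitle

\begin{abstract}
We find all finite Young functions $\Phi$ whose Orlicz norm can replace the $L^1$ norm in the super Poincaré inequality (SPI), for every symmetric Dirichlet form on a probability space. They are those for which every set $\{x\geq 1: \Phi(x)\leq \eps x^2\}$, $\eps>0$, has bounded gaps on the logarithmic scale. For such $\Phi$ the two inequalities have the same threshold. For any other $\Phi$, some smooth diffusion on the line satisfies the full Orlicz inequality and has no spectral gap. This sharpens a theorem of Zitt, in which $\Phi(x)=o(x^2)$ and a factor $8$ is lost. A similar dichotomy holds for rearrangement invariant quasi-norms, and weak $L^2$ is on the good side. We also give two-sided bounds for the change of rate function, and we identify the Orlicz spaces for which hyperboundedness of an ergodic self-adjoint Markov operator forces a spectral gap.

Keywords: Super Poincaré inequality, Orlicz space, essential spectrum, hyperboundedness

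MSC 2020: 39B62, 46E30, 47A10, 47D07
\end{abstract}

\section{Introduction}

A functional inequality with a remainder term gives information on an operator only if the remainder is weaker than the quantity to be bounded. Our aim is to determine what ``weaker'' has to mean for the super Poincaré inequality.

The model to keep in mind is the operator
\[ L = \Delta - \nabla V\cdot\nabla \]
on $\xR^n$, where $V$ is $C^\infty$ and $\mu = e^{-V}dx$ is a probability measure. Its energy is $D(f) = \int\abs{\nabla f}^2\dmu$. We call this the \emph{smooth case}. Our counterexamples to the SPI are of this type, with $n=1$, while the comparison results hold for any symmetric Dirichlet form on a probability space.

The super Poincaré inequality of Wang \cite{Wan00} reads
\begin{equation}\label{eq=SPI}
\int f^2\dmu \leq r D(f) + \beta(r)\norm{1}{f}^2.
\end{equation}
In the smooth case it holds for all $r>r_0$ exactly when $-L$ has no essential spectrum below $1/r_0$; see \cite{GW02,Wan05} for more general operators. Zitt \cite{Zit11} replaced $\norm{1}{f}$ by an Orlicz norm $\norm{\Phi}{f}$. He assumes that the conjugate function satisfies $\PhiStar(x)/x^2\to\infty$, which amounts to $\Phi(x)=o(x^2)$, and that $\PhiStar(\sqrt{x})$ is a finite Young function. Using the measure--capacity criterion of \cite{BCR07}, he shows in the smooth case that the Orlicz inequality for $r>r_0$ gives \eqref{eq=SPI} for $r>8r_0$, with an explicit rate. He also suggests that all norms intermediate between $L^1$ and $L^2$ should behave alike. Remainders in $L^p$, $p<2$, are used in \cite{CG22}, and the rate in \eqref{eq=SPI} is compared with those of inequalities of log Sobolev type in \cite{CY26}. We know of no earlier necessary and sufficient condition on the norm.

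The same growth condition occurs in a related problem. Answering a question of Simon and H{\o}egh-Krohn \cite{SH72}, Miclo \cite{Mic15} proved that an ergodic self-adjoint Markov operator which is bounded from $L^2$ to some $L^p$, $p>2$, has a spectral gap. Uniform integrability is in fact enough (Wang \cite{Wan14}; see also Glück \cite{Glu20}, who traces this back to Lotz \cite{Lot86}). This covers the targets $L_{\PhiStar}$ with $\PhiStar(x)/x^2\to\infty$.

\bigskip
We show that in both problems the right assumption is that $\Phi(x)/x^2$ \emph{returns} regularly to small values:
\begin{equation}\tag{G}\label{eq=G}
\forall \eps>0,\ \exists M>1,\ \forall x\geq 1,\ \exists y\in[x,Mx],\qquad \Phi(y)\leq\eps y^2 .
\end{equation}
Section \ref{sec=def} contains the definitions, and an elementary way of removing the factor $8$ when $\Phi(x)=o(x^2)$. The main result, theorem \ref{thm=main}, is proved in section \ref{sec=main}. If a finite Young function satisfies \eqref{eq=G}, the Orlicz inequality for all $r>r_0$ is equivalent to \eqref{eq=SPI} for all $r>r_0$. If it does not, even the Orlicz inequality for all $r>0$ does not imply the Poincaré inequality. We deduce this from a statement on general remainders. We also show that the new rate can always be bounded in terms of the old one if and only if $\Phi(x)=o(x^2)$, and we estimate the best bound from both sides. Section \ref{sec=spectrum} deals with the essential spectrum and with hyperboundedness. The examples of section \ref{sec=examples} include the weak $L^2$ norm, a Young function which satisfies \eqref{eq=G} although it equals $x^2$ on most scales, and an Orlicz space strictly between $L^2$ and $L^1$ for which the equivalence fails.

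\section{The super Poincaré inequality with a general remainder}\label{sec=def}
\subsection{Definitions}

Let $(\Omega,\mu)$ be a probability space. A \emph{Dirichlet form} is a closed, densely defined, nonnegative symmetric form $(D,\dom)$ on the real space $L^2(\mu)$ with the Markov property: if $\psi$ is $1$-Lipschitz and $\psi(0)=0$, then
\begin{equation}\label{eq=markov}
\forall f\in\dom,\qquad \psi(f)\in\dom \quad\text{and}\quad D(\psi(f))\leq D(f).
\end{equation}
Here $D(f)=D(f,f)$. The domain $\dom$ is a Hilbert space for the norm $(\norm{2}{f}^2+D(f))^{1/2}$. In the smooth case it consists of the $f\in H^1_{loc}$ such that $f$ and $\abs{\nabla f}$ are in $L^2(\mu)$.

We ask very little of the remainder. In particular we do not need the triangle inequality.

\begin{dfntn}
A \emph{gauge} on $(\Omega,\mu)$ is a map $N$ from measurable functions to $[0,\infty]$ such that $N(1)<\infty$, $N(cf)=cN(f)$ for $c>0$, and $N(f)\leq N(g)$ whenever $\abs{f}\leq\abs{g}$ a.e.

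A \emph{symmetric gauge} is a gauge on $(0,1)$, with Lebesgue measure, which depends only on the law of $\abs{f}$, and whose fundamental function $\varphi(m)=N(\ind{(0,m)})$ is positive for $m>0$. It is carried over to every probability space by setting $N(f)=N(f^*)$, where $f^*$ is the decreasing rearrangement of $\abs{f}$.
\end{dfntn}

\begin{dfntn}
For $r,\beta\in(0,\infty)$, we say that $\SPI_N(r,\beta)$ holds if
\[ \forall f\in\dom,\qquad \int f^2\dmu\leq rD(f)+\beta N(f)^2 . \]
The \emph{threshold} $\rho_N\in[0,\infty]$ is the infimum of the $r$ for which this is true with some $\beta$. For the $L^1$ norm we write $\SPI(r,\beta)$ and $\rho_1$.
\end{dfntn}

Thus the inequality holds for all $r>r_0$ if and only if $\rho_N\leq r_0$. The Poincaré inequality with constant $C$ implies $\SPI(C,1)$, so it fails when $\rho_1=\infty$.

A \emph{Young function} is an even convex function $\Phi:\xR\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(x)\to\infty$ at infinity. Its Legendre transform $\PhiStar$ may take the value $+\infty$. The Luxemburg norm
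\[ \norm{\Phi}{f}=\inf\Big\{\lambda>0:\ \int\Phi(f/\lambda)\dmu\leq 1\Big\} \]
is a symmetric gauge, for which we write $\SPI_\Phi$ and $\rho_\Phi$. The definition and Jensen's inequality give
\begin{equation}\label{eq=jensen}
\varphi(m)=\frac{1}{\Phi^{-1}(1/m)},\qquad \norm{1}{f}\leq\Phi^{-1}(1)\norm{\Phi}{f}.
\end{equation}
In particular $\rho_\Phi\leq\rho_1$ is always true, and the question is whether the converse holds.

\subsection{The subquadratic case}

We first record what a standard interpolation argument gives; no novelty is claimed for it. Suppose that $\Phi(x)\leq\eta x^2$ for $x\geq x_0$. By convexity, $\Phi(x)\leq\eta x_0\abs{x}+\eta x^2$ everywhere. If $f\in L^2$ is not zero and $\lambda=\norm{\Phi}{f}$, then $\int\Phi(f/\lambda)\dmu=1$. Hence $\lambda^2\leq\eta x_0\lambda\norm{1}{f}+\eta\norm{2}{f}^2$, and
\begin{equation}\label{eq=interp}
\norm{\Phi}{f}^2\leq 2\eta\norm{2}{f}^2+(\eta x_0)^2\norm{1}{f}^2 .
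\end{equation}
When $\Phi(x)=o(x^2)$ we may take $\eta$ arbitrarily small. The first term is then absorbed by the left hand side of $\SPI_\Phi(r,\beta)$, and $\rho_1=\rho_\Phi$.

\begin{rmrk}
This method cannot go further. On a nonatomic space, an inequality of the form \eqref{eq=interp} for every $\eta$, tested on indicators, forces $\varphi(m)^2=o(m)$. By \eqref{eq=jensen} this means $\Phi(x)=o(x^2)$. Beyond this range we shall use the Markov property, which cannot be dispensed with (see remark \ref{rmk=markov}).
\end{rmrk}

\section{The remainders which give the super Poincaré inequality}\label{sec=main}
\subsection{A criterion on bounded functions}

Capacities reduce a functional inequality to functions with values in $[0,1]$, at the cost of a constant factor. The next criterion makes the same reduction with an arbitrarily small loss in $r$. The difference is that it keeps the whole of $\int h^2\dmu$, where a capacity only retains $\mu(h=1)$.

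\begin{prpstn}\label{prp=flat}
Let $r,\kappa>0$, $\eps\in(0,1]$ and $K=e^{2+2/\eps}$. Suppose that
\begin{equation}\label{eq=flat}
\int h^2\dmu\leq rD(h)+K^{-2}\mu(A)
\end{equation}
whenever $h\in\dom$, $0\leq h\leq\ind{A}$ and $\mu(A)<\kappa$. Then $\SPI((1+\eps)r,K/\kappa)$ holds.
\end{prpstn}

The proof uses the truncation method of \cite{Maz85,BCLS95}, with wide slices whose position is averaged. The bound on the sum of the energies of the slices is classical (see \cite[lemma 3.3.2]{Wan05}); we include its short proof.

\begin{lmm}\label{lmm=slices}
Let $f\in\dom$ be nonnegative, let $K>1$, and put $f_t=\min((f-t)_+,(K-1)t)$ for $t>0$. Then
\[
\int_0^\infty\norm{2}{f_t}^2\frac{dt}{t}\geq(\log K-1)\norm{2}{f}^2,
\qquad
\int_0^\infty D(f_t)\frac{dt}{t}\leq(\log K)\,D(f).
\]
\end{lmm}

\begin{proof}[Proof of the lemma]
By homogeneity we have, pointwise,
\[
\int_0^\infty f_t^2\frac{dt}{t}
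=f^2\left(\int_0^{1/K}(K-1)^2t\,dt+\int_{1/K}^1(1-t)^2\frac{dt}{t}\right)
=f^2\left(\log K-1+\frac1K\right).
\]
This gives the first bound.

Let $g\in\dom$ be nonnegative, $c>0$, $u=\min(g,c)$ and $v=(g-c)_+$. For $s>0$ we have $u=\min(u+sv,c)$, so $D(u)\leq D(u+sv)$ by \eqref{eq=markov}. Letting $s\to0$ gives $D(u,v)\geq0$, hence $D(u)+D(v)\leq D(g)$. With $g=(f-t)_+$ and $c=(K-1)t$, this reads
\[ D(f_t)\leq D((f-t)_+)-D((f-Kt)_+). \]
Summing, we get $\sum_{j\in\mathbb{Z}}D(f_{K^jt})\leq D(f)$. The map $t\mapsto D(f_t)$ is lower semicontinuous, because $D$ is closed and $t\mapsto f_t$ is continuous in $L^2$. We may therefore integrate over $t\in[1,K)$ against $dt/t$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of proposition \ref{prp=flat}]
Since $D(\abs{f})\leq D(f)$, we may assume $f\geq0$. Let $t_0=\norm{1}{f}/\kappa$. For $t>t_0$ the set $A=\{f>t\}$ has measure less than $\kappa$, and \eqref{eq=flat} applied to $h=f_t/(Kt)$ gives
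\[ \norm{2}{f_t}^2\leq rD(f_t)+t^2\mu(f>t). \]
For $t\leq t_0$ we only use $\norm{2}{f_t}^2\leq Kt\norm{1}{f}$. Integrating against $dt/t$ and applying the lemma, we obtain
\[ (\log K-1)\norm{2}{f}^2\leq r(\log K)D(f)+\frac12\norm{2}{f}^2+\frac{K}{\kappa}\norm{1}{f}^2 . \]
It remains to note that $\log K-2=2/\eps\geq1$ and $\log K/(\log K-2)=1+\eps$.
\end{proof}

\subsection{From a general remainder to the $L^1$ norm}

A remainder which dominates the $L^2$ norm is useless. The real obstruction turns out to be domination on the step functions built from a single infinite family of sets.

\begin{dfntn}
Let $N$ be a gauge and $0<b<\infty$. A finite or infinite family $(A_k)$ of disjoint sets of positive measure is \emph{$b$-critical} if
\begin{equation}\label{eq=critical}
\sum_k a_k^2\,\mu(A_k)\leq b\,N\Big(\sum_k a_k\ind{A_k}\Big)^2
\end{equation}
for all finitely supported sequences $a_k\geq0$. We say that $N$ satisfies \emph{(S)} if there is no infinite $b$-critical family, for any $b$.
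\end{dfntn}

For a symmetric gauge, \eqref{eq=critical} depends only on the numbers $m_k=\mu(A_k)$, and we speak of a $b$-critical sequence $(m_k)$. In that case (S) is understood on $(0,1)$, and it implies (S) on every probability space.

\begin{thrm}\label{thm=gauge}
\begin{enumerate}
\item Let $N$ be a gauge on $(\Omega,\mu)$ which satisfies (S). Then $\rho_1\leq\rho_N$ for every Dirichlet form on $L^2(\mu)$. Equality holds if moreover $\norm{1}{\cdot}\leq CN$ for some $C$.
\item Let $N$ be a symmetric gauge which does not satisfy (S). Then there is a smooth potential $V$ on $\xR$ for which $\rho_N=0$ and $\rho_1=\infty$.
\end{enumerate}
\end{thrm}

\begin{rmrk}
The closest notion that we know is the disjoint strict singularity of Hernández and Rodríguez-Salinas \cite{HR89}. An inclusion of $L^2$ in a function space has this property if it is not an isomorphism on the span of any infinite sequence of nonzero, disjointly supported functions. Condition (S) only tests indicators. It is strictly weaker, even for Orlicz norms (remark \ref{rmk=markov}).
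\end{rmrk}

We prove the first part now, and the second in the next subsection. If the SPI fails, proposition \ref{prp=flat} provides bounded functions with small support and low energy. A single such function need not contradict $\SPI_N$, so we want to superpose many of them, with heights of our choice. To do so we make their supports disjoint, in the spirit of Kadec and Pe{\l}czy\'nski \cite{KP62}, while keeping control of the energy.

\begin{lmm}\label{lmm=disjoint}
Let $0<r<\rho_1$ and $Q(f)=\int f^2\dmu-rD(f)$. There exist $c>0$, an infinite sequence of disjoint sets $A_k$ of positive measure, and functions $g_k\in\dom$ such that
\[ 0\leq g_k\leq\ind{A_k},\qquad Q(g_k)\geq c\,\mu(A_k). \]
\end{lmm}

\begin{proof}[Proof of the lemma]
Choose $\eps\in(0,1]$ with $(1+\eps)r<\rho_1$, and let $\delta=K^{-2}$, with $K$ as in proposition \ref{prp=flat}. The hypothesis of that proposition must fail for every $\kappa$. Hence there are sets $B_k$ and functions $h_k\in\dom$ with
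\[ 0\leq h_k\leq\ind{B_k},\qquad \mu(B_k)\to0,\qquad Q(h_k)>\delta\mu(B_k). \]
In particular $\mu(B_k)>0$ and $rD(h_k)\leq\norm{2}{h_k}^2\leq\mu(B_k)$, so $h_k\to0$ in the Hilbert space $\dom$.

Put $\eta=\delta/4$ and consider the continuous functionals on $\dom$
\[ F_k(v)=\int(h_k-v-\eta)_+^2\dmu-rD(h_k-v). \]
Since $(x-\eta)_+^2\geq x^2-2\eta x$ for $x\geq0$,
\[ F_k(0)\geq Q(h_k)-2\eta\mu(B_k)>\frac{\delta}{2}\mu(B_k). \]
The strict inequality persists on a closed ball of $\dom$ centred at $0$, of radius $\tau_k>0$. We extract a subsequence inductively so that, after relabelling, the norm of $h_j$ in $\dom$ is at most $2^{-j}\eta\min_{k<j}\tau_k$ for $j\geq2$. The series
\[ v_k=\frac1\eta\sum_{j>k}h_j \]
then converges in $\dom$, and $F_k(v_k)>\frac\delta2\mu(B_k)$.

Define $g_k=(h_k-v_k-\eta)_+$ and $A_k=\{g_k>0\}$. Since $v_k\geq0$, we have $g_k\leq1$ and $A_k\subset\{h_k>\eta\}\subset B_k$. By \eqref{eq=markov}, $g_k\in\dom$ and
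\[ Q(g_k)\geq F_k(v_k)>\frac\delta2\mu(B_k)\geq\frac\delta2\mu(A_k). \]
This also shows that $\mu(A_k)>0$. Finally, if $j>k$, then on $A_j$ we have $v_k\geq h_j/\eta>1$, so $g_k$ vanishes there. The sets $A_k$ are therefore disjoint, up to null sets which we remove.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm=gauge}, first part]
Suppose that $\SPI_N(r,\beta)$ holds for some $r<\rho_1$, and take $c$, $A_k$, $g_k$ from the lemma. For $j\neq k$ we have $g_j+g_k=\abs{g_j-g_k}$, so \eqref{eq=markov} gives $D(g_j,g_k)\leq0$. For any finitely supported $a_k\geq0$, it follows that
\begin{align*}
c\sum a_k^2\mu(A_k)&\leq\sum a_k^2Q(g_k)\leq Q\Big(\sum a_kg_k\Big) &&\text{(sign of the cross terms)}\\
&\leq\beta N\Big(\sum a_kg_k\Big)^2 &&\text{(by $\SPI_N(r,\beta)$)}\\
&\leq\beta N\Big(\sum a_k\ind{A_k}\Big)^2 &&\text{($N$ is monotone).}
\end{align*}
The family $(A_k)$ is thus $(\beta/c)$-critical, which contradicts (S). Hence $\rho_1\leq\rho_N$. The reverse inequality is immediate when $\norm{1}{\cdot}\leq CN$.
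\end{proof}

\subsection{From critical sequences to potentials}

We now turn a critical sequence $(m_k)$ into a measure on the line, in which a tail of mass $2m_k$ lies behind a high and very thin barrier. The barriers spoil the usual SPI. However, a function of low energy is almost constant between two successive barriers, and the gauge controls such step functions.

For a symmetric gauge $N$, let
\[ \beta_N(r)=4\,\varphi\Big(e^{-18(1+1/\sqrt r)}\Big)^{-2}. \]

\begin{prpstn}\label{prp=barriers}
Let $N$ be a symmetric gauge. Let $(m_k)_{k\geq1}$ be a finite or infinite $b$-critical sequence with $m_1\leq1/32$ and $m_{k+1}\leq m_k/4$. There is a smooth potential $V$ on $\xR$ such that:
\begin{enumerate}
\item $\SPI_N(r,16b+\beta_N(r))$ holds for every $r>0$;
\item if $\SPI(r,\tilde\beta)$ holds, then $\displaystyle\tilde\beta\geq\frac{1}{8m_k}-\frac r4$ for every $k$.
\end{enumerate}
\end{prpstn}

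\begin{proof}
\emph{The measure.} Let $y_k=2m_k$ and
\[ A_k=[y_k/2,y_k],\qquad J_k=(y_k,y_k+y_k^3). \]
The intervals $A_k\cup J_k$ are disjoint and contained in $(0,1/2)$, and $A_k$ has length $m_k$. Choose $\chi_k\in C_c^\infty(J_k)$ with $0\leq\chi_k\leq2y_k^{-5}$ and $\int\chi_k=y_k^{-2}$. On $(0,1)$, put
\[
w_0(y)=\big[y(1-y)\log(y(1-y))\big]^{-2},\qquad
w(y)=w_0(y)+\sum_k\big(\chi_k(y)+\chi_k(1-y)\big).
\]
The function $w$ is smooth, positive and symmetric about $1/2$. Since $\sqrt{w_0}$ is not integrable at either end, $X(y)=\int_{1/2}^y\sqrt{w}$ is a diffeomorphism from $(0,1)$ onto $\xR$. Let $\mu$ be the image of Lebesgue measure under $X$. Then $\mu=e^{-V}dx$, with $V\circ X=\frac12\log w$.

We work in the variable $y$, which changes neither the $L^p$ norms nor $N$. The domain $\dom$ becomes the set of locally absolutely continuous $f\in L^2(0,1)$ for which
\[ D(f)=\int_0^1\frac{f'(y)^2}{w(y)}\,dy \]
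is finite. We write $D_I$ for the same integral over $I$. For $y\leq1/2$ we have $y/2\leq y(1-y)\leq\min(y,1/4)$, so that
\begin{equation}\label{eq=w0}
w_0(y)\leq\frac{4}{y^2\max(1,\log^2y)}.
\end{equation}

\emph{The lower bound.} The function $u_k(y)=y_k^2\int_y^1\chi_k$ takes its values in $[0,1]$, equals $1$ on $(0,y_k]$ and vanishes beyond $2y_k$. Since $w\geq\chi_k$, its energy is at most $y_k^4\int\chi_k=y_k^2$. Thus $\SPI(r,\tilde\beta)$ implies $y_k\leq ry_k^2+4\tilde\beta y_k^2$, which is the second assertion.

\emph{The upper bound.} Fix $r>0$ and $f\in\dom$. If $I\subset I'$ are intervals and $z\in I'$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq=basic}
\int_If^2\leq2\abs{I}f(z)^2+2\abs{I}\Big(\int_{I'}w\Big)D_{I'} .
\end{equation}
By monotonicity of $N$ we also have, for every compact interval $I$ of positive length,
\begin{equation}\label{eq=min}
\varphi(\abs{I})\min_I\abs{f}\leq N(f).
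\end{equation}

Let $\sigma=\frac1{16}e^{-6/\sqrt r}$. If $[\sigma/2,\sigma]$ meets no $J_k$, put $s=\sigma$. If it meets some $J_k$, put $s=y_k$. In both cases $\sigma/4\leq s\leq\sigma$, and $[s/2,s]$ meets none of the $J_k$. With $\gamma=(\log s)^{-2}$, we have
\begin{equation}\label{eq=s}
s\leq\gamma\leq\frac{r}{36},\qquad s^3\geq e^{-18(1+1/\sqrt r)}.
\end{equation}
We split $(0,1/2]$ into three parts.

On $[s,1/2]$ we have $w\leq4s^{-2}+2s^{-5}\leq3s^{-5}$. Cut this interval into compact pieces of length between $s^3$ and $2s^3$. On each piece apply \eqref{eq=basic}, with $I'=I$ and $z$ a minimum point of $\abs{f}$. Together with \eqref{eq=min}, this gives
\begin{equation}\label{eq=part1}
\int_s^{1/2}f^2\leq\varphi(s^3)^{-2}N(f)^2+24\gamma\,D_{[s,1/2]} .
\end{equation}

Next consider the barriers $J_k$ with $y_k<s$, which lie in $(0,s/2)$. Write $a(\xi)=\min_{[\xi/2,\xi]}\abs{f}$. By \eqref{eq=w0}, $\int_{A_k\cup J_k}w\leq8y_k^{-1}+y_k^{-2}\leq2y_k^{-2}$. Hence \eqref{eq=basic} and $y_k\leq\gamma$ give
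\begin{equation}\label{eq=part2}
\int_{J_k}f^2\leq2y_k^3\,a(y_k)^2+4\gamma\,D_{A_k\cup J_k}.
\end{equation}

The rest of $(0,s]$ is a disjoint union of intervals $I$ on which $w=w_0$. The right endpoint $\xi$ of such an interval is $s$ or one of the $y_k<s$, and $I$ contains $[\xi/2,\xi]$. Choose $z\in[\xi/2,\xi]$ with $\abs{f(z)}=a(\xi)$, and let $g=f-f(z)$. For $\alpha\in I$ with $\alpha<z$, we integrate by parts as in the proof of Hardy's inequality:
\[ \int_\alpha^zg^2=-\alpha g(\alpha)^2-2\int_\alpha^zy\,gg',\qquad\text{whence}\qquad\int_\alpha^zg^2\leq4\int_\alpha^zy^2g'^2 . \]
On the other side of $z$, $\int_z^\xi g^2\leq(\xi-z)^2\int_z^\xi g'^2\leq\int_z^\xi y^2g'^2$. By \eqref{eq=w0}, $y^2\leq4\gamma/w(y)$ on $I$. Therefore $\int_Ig^2\leq16\gamma D_I$, and
\begin{equation}\label{eq=part3}
\int_If^2\leq2\xi\,a(\xi)^2+32\gamma\,D_I .
\end{equation}

Adding \eqref{eq=part1}, \eqref{eq=part2} and \eqref{eq=part3}, we find
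\[
\int_0^{1/2}f^2\leq36\gamma\,D_{(0,1/2]}+\varphi(s^3)^{-2}N(f)^2+2s\,a(s)^2+8\sum_km_k\,a(y_k)^2 .
\]
By \eqref{eq=min}, $2s\,a(s)^2\leq\varphi(s^3)^{-2}N(f)^2$. Moreover $\sum_ka(y_k)\ind{A_k}\leq\abs{f}$, so \eqref{eq=critical}, applied to the partial sums, yields $\sum_km_ka(y_k)^2\leq bN(f)^2$. In view of \eqref{eq=s},
\[ \int_0^{1/2}f^2\leq rD_{(0,1/2]}+\Big(8b+\frac12\beta_N(r)\Big)N(f)^2 . \]
We add the same bound for $y\mapsto f(1-y)$, and the first assertion follows.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm=gauge}, second part]
Let $(m_k)$ be an infinite $b$-critical sequence. It tends to $0$, and its subsequences are $b$-critical, so we may assume that proposition \ref{prp=barriers} applies. The first assertion of the proposition gives $\rho_N=0$. The second, with $k\to\infty$, gives $\rho_1=\infty$.
\end{proof}

\subsection{The case of Orlicz norms}

We can now state the main result.

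\begin{thrm}\label{thm=main}
Let $\Phi$ be a finite Young function.
\begin{enumerate}
\item If $\Phi$ satisfies \eqref{eq=G}, then $\rho_\Phi=\rho_1$ for every Dirichlet form on a probability space. In other words, for any $r_0\geq0$, the Orlicz SPI holds for all $r>r_0$ if and only if the usual SPI holds for all $r>r_0$.
\item If $\Phi$ does not satisfy \eqref{eq=G}, there is a smooth potential $V$ on $\xR$ for which the Orlicz SPI holds for all $r>0$, while the usual SPI holds for no $r$. In particular the Poincaré inequality fails.
\end{enumerate}
\end{thrm}

By theorem \ref{thm=gauge} and \eqref{eq=jensen}, it is enough to prove the following lemma.

\begin{lmm}
The norm $\norm{\Phi}{\cdot}$ satisfies (S) if and only if $\Phi$ satisfies \eqref{eq=G}.
\end{lmm}

\begin{proof}
Assume \eqref{eq=G}, and suppose that $(A_k)$ is an infinite $b$-critical family, with measures $m_k$. Let $M$ correspond to $\eps=1/(b+1)$. Since $m_k\to0$, we may discard finitely many sets and assume that $m_k^{-1/2}\geq M$. Choose $a_k\in[m_k^{-1/2}/M,\,m_k^{-1/2}]$ with $\Phi(a_k)\leq\eps a_k^2$. The numbers $a_k^2m_k$ lie in $[M^{-2},1]$, so for some $n$,
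\[ b<\sum_{k\leq n}a_k^2m_k\leq b+1 . \]
The function $g=\sum_{k\leq n}a_k\ind{A_k}$ satisfies $\int\Phi(g)\leq\eps(b+1)=1$. Thus $\norm{\Phi}{g}\leq1$, which contradicts \eqref{eq=critical}.

Conversely, suppose that \eqref{eq=G} fails for some $\eps$, which we may take at most $1$. Using $M=2^k/\sqrt\eps$, we find for each $k\geq1$ a number $z_k\geq2^k/\sqrt\eps$ such that
\[ \Phi(y)>\eps y^2\quad\text{for all }y\in[2^{-k}z_k,z_k]. \]
Let $m_k=1/(\eps z_k^2)$. Since $m_k\leq4^{-k}$, there are disjoint sets $A_k\subset(0,1)$ of measure $m_k$. Let $g=\sum a_k\ind{A_k}$, with $a_k\geq0$, satisfy $\int\Phi(g)\leq1$. Then $\Phi(a_k)\leq1/m_k<\Phi(z_k)$, so $a_k<z_k$. Separating the cases $a_k\geq2^{-k}z_k$ and $a_k<2^{-k}z_k$, we get
\[ \eps\,a_k^2m_k\leq m_k\Phi(a_k)+4^{-k}. \]
Hence $\sum a_k^2m_k\leq2/\eps$. By homogeneity, $(A_k)$ is $(2/\eps)$-critical.
\end{proof}

\subsection{The rate function}

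The theorem of \cite{Zit11} gives the new rate explicitly, whereas we argued by contradiction. The next result shows when an explicit rate exists, and how large it must be. For a symmetric gauge $N$, let
\[ \kappa_N(b)=\inf\big\{m\in(0,1/32]:\ m\leq b\,\varphi(m)^2\big\}, \]
with $\kappa_N(b)=1/32$ if this set is empty. We use the convention $1/0=\infty$.

\begin{thrm}\label{thm=rate}
Let $N$ be a symmetric gauge, $r>0$, $\eps\in(0,1]$ and $K=e^{2+2/\eps}$. Let $T(\beta)\in[0,\infty]$ be the infimum of the $\tilde\beta$ such that $\SPI_N(r,\beta)$ implies $\SPI((1+\eps)r,\tilde\beta)$ for all Dirichlet forms on probability spaces. Then
\begin{equation}\label{eq=rate}
\frac{1}{8\,\kappa_N(\beta/32)}-\frac r2\ \leq\ T(\beta)\ \leq\ \frac{K}{\kappa_N(K^2\beta)},
\end{equation}
where the upper bound holds for all $\beta>0$, and the lower bound for $\beta\geq2\beta_N(r)$. In particular, $T$ is finite everywhere if and only if $\varphi(m)^2=o(m)$ as $m\to0$.

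If this last condition fails, there are a function $\beta(\cdot)$ and smooth potentials $V_j$ on $\xR$ such that each $V_j$ satisfies $\SPI_N(r,\beta(r))$ for all $r>0$, while for every $r$ the best constant in the usual SPI for $V_j$ tends to infinity with $j$.
\end{thrm}

\begin{rmrk}
For an Orlicz norm, the condition $\varphi(m)^2=o(m)$ means $\Phi(x)=o(x^2)$, and
\[ 1/\kappa_N(b)=\max\Big(32,\ \sup\big\{\Phi(x):\ \Phi(x)\geq x^2/b\big\}\Big). \]
Fix $r$ and $\eps$, and let $\beta\to\infty$. If $\Phi(x)=\abs{x}^q$ with $1\leq q<2$, then $T(\beta)$ is of exact order $\beta^{q/(2-q)}$. If $\Phi(x)\sim x^2/\log^\alpha x$ with $\alpha>0$, then $\log T(\beta)$ is of exact order $\beta^{1/\alpha}$. We do not claim that the dependence on $\eps$ in \eqref{eq=rate} is optimal.
\end{rmrk}

\begin{proof}[Proof of theorem \ref{thm=rate}]
Assume $\SPI_N(r,\beta)$. If $0\leq h\leq\ind{A}$ and $0<\mu(A)<\kappa_N(K^2\beta)$, then
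\[ \beta N(h)^2\leq\beta\varphi(\mu(A))^2<K^{-2}\mu(A). \]
So \eqref{eq=flat} holds, and proposition \ref{prp=flat} gives the upper bound.

Now let $\beta\geq2\beta_N(r)$ and $b=\beta/32$. The set which defines $\kappa_N(b)$ is not empty, since $b\,\varphi(1/32)^2\geq1/4$. Each $m$ in this set is a $b$-critical sequence with one term. The potential given by proposition \ref{prp=barriers} satisfies $\SPI_N(r,\beta)$, because $16b+\beta_N(r)\leq\beta$. It follows that $T(\beta)\geq1/(8m)-(1+\eps)r/4$, which gives the lower bound.

Finally, $\kappa_N(b)>0$ for all $b$ if and only if $\varphi(m)^2=o(m)$. If $\kappa_N(b)=0$, we apply proposition \ref{prp=barriers} to one-term $b$-critical sequences whose term tends to $0$, and we take $\beta(r)=16b+\beta_N(r)$.
\end{proof}

\section{From Orlicz inequalities to the spectrum}\label{sec=spectrum}

Since no constant is lost in theorem \ref{thm=main}, the Orlicz SPI locates the bottom of the essential spectrum exactly. Write $\lambda_{ess}=\inf\sigma_{ess}(-L)$, with $\inf\emptyset=\infty$.

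\begin{crllr}\label{cor=spectrum}
In the smooth case, $\rho_\Phi=1/\lambda_{ess}$ for every Young function satisfying \eqref{eq=G}. The same is true of $\rho_N$, for every gauge which satisfies (S) and dominates a positive multiple of the $L^1$ norm.
\end{crllr}

\begin{proof}
We only need Wang's identity $\rho_1=1/\lambda_{ess}$ \cite{Wan00}, for which we recall a proof. Consider sequences $(f_j)$ that are bounded in $\dom$, with $\norm{2}{f_j}=1$. By Weyl's criterion, $\lambda_{ess}$ is the infimum of $\liminf D(f_j)$ over those which tend weakly to $0$ in $L^2$. By the definition of the SPI, $1/\rho_1$ is the same infimum over those which tend to $0$ in $L^1$. The two classes coincide, by Rellich's theorem on balls and the bound $\int_{\abs{x}>R}\abs{f_j}\dmu\leq\mu(\abs{x}>R)^{1/2}$.
\end{proof}

We turn to hyperboundedness. A \emph{Markov operator} is a positivity preserving linear operator $P$ on $L^2(\mu)$ with $P1=1$ and $\int Pf\dmu=\int f\dmu$. It is a contraction, and its adjoint $P^*$ is a Markov operator too. It is \emph{uniformly integrable} if the family $\{(Pf)^2:\norm{2}{f}\leq1\}$ is uniformly integrable. We use the following consequence of a theorem of Lotz \cite{Lot86}, stated in \cite[corollary 2.3]{Glu20}: a positivity preserving, uniformly integrable contraction of $L^2(\mu)$ has essential spectral radius less than $1$.

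\begin{thrm}\label{thm=hyper}
Let $\Phi$ be a finite Young function.
\begin{enumerate}
\item Assume \eqref{eq=G}. Every Markov operator which is bounded from $L^2$ to $L_{\PhiStar}$ is uniformly integrable. Hence its essential spectral radius is less than $1$, and it has a spectral gap if it is self-adjoint and ergodic. In the smooth case, if $e^{tL}$ is bounded from $L^2$ to $L_{\PhiStar}$ for one $t>0$, then $L$ has no essential spectrum.
\item If \eqref{eq=G} fails, there is a smooth potential on $\xR$ such that $e^{tL}$ is bounded from $L^2$ to $L_{\PhiStar}$ for every $t>0$, and $L$ has no spectral gap.
\end{enumerate}
\end{thrm}

\begin{rmrk}
In terms of the target space, \eqref{eq=G} says that for every $R>0$ there is an $M$ such that each interval $[x,Mx]$, $x\geq1$, contains a point $z$ with $\PhiStar(z)\geq Rz^2$. Indeed, $\Phi(y)\leq\eps y^2$ implies $\PhiStar(z)\geq z^2/(4\eps)$ at $z=2\eps y$. Conversely, $\PhiStar(z)\geq Rz^2$ implies $\PhiStar(t)\geq Rzt$ for $t\geq z$, hence $\Phi(y)\leq y^2/R$ at $y=Rz$. The ratio $\PhiStar(z)/z^2$ need not tend to infinity, so the uniform integrability does not follow from de la Vallée Poussin's criterion.
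\end{rmrk}

\begin{proof}[Proof of theorem \ref{thm=hyper}]
Recall the duality of Orlicz spaces:
\[ \norm{\PhiStar}{g}\leq\sup\Big\{\int fg\dmu:\ f\text{ bounded},\ \norm{\Phi}{f}\leq1\Big\}\leq2\norm{\PhiStar}{g}. \]
It shows that $P$ is bounded from $L^2$ to $L_{\PhiStar}$ if and only if
\begin{equation}\label{eq=dual}
\norm{2}{P^*f}\leq C\norm{\Phi}{f}
\end{equation}
for some $C$ and all bounded $f$. By truncation, \eqref{eq=dual} then holds for all $f\in L^2$.

Assume \eqref{eq=G} and \eqref{eq=dual}. As in \cite[section 4]{Wan14}, consider $D(f)=\norm{2}{f}^2-\norm{2}{P^*f}^2$. This is a Dirichlet form with domain $L^2$, since $PP^*$ is a self-adjoint Markov operator. It satisfies $\SPI_\Phi(1,C^2)$. By theorem \ref{thm=main}, for every $r>1$ there is a $\beta$ such that $\SPI(r,\beta)$ holds, that is,
\[ r\norm{2}{P^*f}^2\leq(r-1)\norm{2}{f}^2+\beta\norm{1}{f}^2 . \]
If $f$ vanishes outside a set $A$, then $\norm{1}{f}^2\leq\mu(A)\norm{2}{f}^2$. Taking adjoints, we get
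\[ \sup_{\norm{2}{g}\leq1}\int_A(Pg)^2\dmu\leq r-1+\beta\mu(A). \]
As $r>1$ is arbitrary, $P$ is uniformly integrable, and the result quoted above applies.

If $P=e^{tL}$, the spectral theorem and the bound $1\leq r\lambda+e^{2t/r}e^{-2t\lambda}$, valid for $\lambda\geq0$, give $\SPI_\Phi(r,C^2e^{2t/r})$ for the form of $L$ and every $r>0$. By corollary \ref{cor=spectrum}, $\lambda_{ess}=\infty$.

Suppose now that \eqref{eq=G} fails, and take the potential that proposition \ref{prp=barriers} associates with an infinite critical sequence. It has no spectral gap. By \eqref{eq=jensen}, $\varphi(m)\geq m/\Phi^{-1}(1)$, so $\SPI_\Phi(r,Be^{36/\sqrt r})$ holds for some $B$ and all $r>0$. We conclude by Nash's classical argument. Let $f$ be bounded with $\norm{\Phi}{f}\leq1$. Jensen's inequality gives $\norm{\Phi}{e^{tL}f}\leq1$, so the nonincreasing function $u(t)=\norm{2}{e^{tL}f}^2$ satisfies
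\[ \forall r,t>0,\qquad u(t)\leq-\frac r2u'(t)+Be^{36/\sqrt r}. \]
As long as $u>2B$, put $\theta=\log(u/(2B))$ and choose $r=(36/\theta)^2$. The last term is then $u/2$, and we obtain $\theta'\leq-\theta^2/36^2$. Hence $\theta(t)\leq36^2/t$. In all cases $u(t)\leq2B\exp(36^2/t)$, which is \eqref{eq=dual} for $e^{tL}$.
\end{proof}

\section{Examples}\label{sec=examples}
\subsection{Lorentz norms}

For $0<q\leq\infty$, consider the symmetric gauges
\[
\norm{2,q}{f}=\Big(\int_0^1\big(\sqrt t\,f^*(t)\big)^q\frac{dt}{t}\Big)^{1/q},\qquad
\norm{2,\infty}{f}=\sup_{0<t<1}\sqrt t\,f^*(t).
\]
Each of them dominates a multiple of the $L^1$ norm. On indicators they are proportional to the $L^2$ norm, so no inequality like \eqref{eq=interp} is available.

\begin{prpstn}
The gauge $\norm{2,q}{\cdot}$ satisfies (S) if and only if $q>2$.
\end{prpstn}

\begin{proof}
For $q\leq2$ it dominates a multiple of the $L^2$ norm, so (S) fails. Let $q>2$. From any infinite disjoint family we may extract one whose measures satisfy $m_{k+1}\leq m_k/2$. Let $g=\sum_{k\leq n}m_k^{-1/2}\ind{A_k}$, so that $\norm{2}{g}=\sqrt n$. The set where $g^*=m_k^{-1/2}$ is contained in $(0,2m_k)$. Hence $\norm{2,q}{g}\leq\sqrt2\,(2n/q)^{1/q}$ for $q<\infty$, and $\norm{2,\infty}{g}\leq\sqrt2$. For any $b$, \eqref{eq=critical} fails when $n$ is large.
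\end{proof}

In the smooth case, corollary \ref{cor=spectrum} with $q=\infty$ shows that $\sigma_{ess}(-L)\subset[1/r_0,\infty)$ if and only if
\[
\forall r>r_0,\ \exists\beta(r),\ \forall f\in\dom,\qquad
\int f^2\dmu\leq r\int\abs{\nabla f}^2\dmu+\beta(r)\sup_{t>0}t^2\mu(\abs{f}>t).
\]
By theorem \ref{thm=rate}, there is no general bound for the rate of the usual SPI in terms of this function $\beta$.

\subsection{Oscillating Young functions}

Let $F$ be a closed subset of $[0,\infty)$ containing $[0,1]$. Keeping only the tangents to the parabola at the points of $F$, we get the Young function
\[ \Phi_F(x)=\sup_{s\in F}\big(2s\abs{x}-s^2\big)=x^2-\mathrm{dist}(\abs{x},F)^2 . \]
It is at most $x^2$, with equality on $F$. If an interval $(u,v)$ with $0<u<v$ does not meet $F$, then
\begin{equation}\label{eq=dip}
\Phi_F(v/2)\leq uv=\frac{4u}{v}\,(v/2)^2 .
\end{equation}

First take $F=[0,1]\cup\bigcup_{k\geq1}[e^{2^k},e^{2^k+k}]$. By \eqref{eq=dip}, $\liminf\Phi_F(x)/x^2=0$. Since $F$ is unbounded, $\Phi_F(x)/x\to\infty$. On a nonatomic space we therefore have $L^2\subsetneq L_{\Phi_F}\subsetneq L^1$. However, $F$ contains intervals of arbitrarily large logarithmic length, so \eqref{eq=G} fails. Lying strictly between $L^2$ and $L^1$ is thus not enough.

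Now fix an integer $p\geq7$ and take
\begin{equation}\label{eq=goodF}
F=[0,\infty)\setminus\bigcup_{n,k\geq1}\big(e^{np^k},e^{np^k+k}\big).
\end{equation}
For each $k$, \eqref{eq=dip} gives $\Phi_F(y)\leq4e^{-k}y^2$ along a geometric progression. So \eqref{eq=G} holds, and the first parts of theorems \ref{thm=main} and \ref{thm=hyper} apply. Yet, for every $\tau>0$,
\begin{equation}\label{eq=density}
\abs{\{t\in[0,\tau]:\ \Phi_F(e^t)\neq e^{2t}\}}\leq\tau\sum_{k\geq1}kp^{-k}=\frac{p}{(p-1)^2}\,\tau\leq\frac{\tau}{5} .
\end{equation}
By taking $p$ large, we make $\Phi_F(x)$ equal to $x^2$ on a proportion of the scales as close to $1$ as we wish.

\begin{rmrk}\label{rmk=markov}
For $\Phi=\Phi_F$ given by \eqref{eq=goodF}, the first part of theorem \ref{thm=main} is false without the Markov property. On $(0,1)$, choose disjointly supported functions $e_k\geq0$, $k\geq1$, with $\norm{2}{e_k}=1$, such that $\log e_k$ is uniform on $[k,2k]$ under the measure $e_k^2\,dx$. This is possible because the support of $e_k$ has measure at most $e^{-2k}$. Let $\sum a_k^2=1$. If $\abs{a_k}\geq e^{-k}$, then $\log\abs{a_ke_k}$ is uniform on an interval of length $k$ inside $[0,2k]$, and \eqref{eq=density} gives $\int\Phi(a_ke_k)\geq\frac35a_k^2$. Since $\sum e^{-2k}<1/6$, we get $\int\Phi(\sum a_ke_k)\geq1/2$. By convexity, $\norm{2}{f}\leq2\norm{\Phi}{f}$ on the closed span $H$ of the $e_k$. So the inclusion $L^2\subset L_\Phi$ is not disjointly strictly singular.

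Let $\Pi$ be the orthogonal projection on $H$, and $\mathcal{E}(f)=\norm{2}{f-\Pi f}^2$. As $\norm{\Phi}{\cdot}\leq\norm{2}{\cdot}$, we have $\norm{2}{\Pi f}\leq2\norm{\Phi}{f}+2\,\mathcal{E}(f)^{1/2}$, and therefore
\[ \norm{2}{f}^2\leq9\,\mathcal{E}(f)+8\norm{\Phi}{f}^2 . \]
But $\mathcal{E}(e_k)=0$ and $\norm{1}{e_k}\leq e^{-k}$, so the quadratic form $\mathcal{E}$ satisfies no SPI.
\end{rmrk}

\end{document}
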